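# Adaptive Uncertainty Quantification for Accelerated Gradient Descent on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimiser of a strongly convex function with an uncertain parameter $\theta$ can be computed through a truncated chaos expansion. McMeel and Parpas bound the cost of doing so when the truncation level grows at a rate tuned to the smoothness of the solution, and ask whether this tuning can be avoided. We give a method that is told neither the smoothness nor the target accuracy. It works in every orthonormal basis and with noisy gradients, and its cost on each problem is bounded by that problem's own truncation errors, with absolute constants. If these errors are at most $Am^{-p}$, the leading cost of accuracy $\delta$ with exact gradients falls from $\kappa(A\kappa^{3/2}/\delta)^{q/p}$ to $\sqrt\kappa(A/\delta)^{1/p}$, where $\kappa$ is the condition number and $q\ge1$ depends on the basis. With noisy gradients, small $\delta$, and a Fourier or Legendre basis, the method matches up to constants the best algorithm that knows the smoothness and the accuracy in advance.

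## 1. Introduction

Let $\theta$ be an uncertain parameter with law $\pi$ on $\Theta\subset\mathbb R^d$. We wish to compute

$$x^*=\arg\min_{x\in L^2_\pi}\int_\Theta f(x(\theta),\theta)\,\pi(d\theta),\qquad f(y,\theta)=\mathbb E_vF(y,\theta,v),\tag{1.1}$$

from evaluations of $\nabla F$. Each $f(\cdot,\theta)$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu$. The gradient noise has an additive constant $V\ge0$ and a multiplicative constant $V_G\ge1$. Expand $x^*=\sum_iu_i^*B_i$ in an orthonormal basis, and let $R_m$ be the remainder after $m$ terms.

McMeel and Parpas [1] run gradient descent on the first $m_k$ coefficients while $m_k$ grows. Suppose that $V=0$, $\|R_m\|\le Am^{-p}$ and $\sup_\theta\sum_{i<m}B_i(\theta)^2\le Bm^q$. Their Corollary 4.6, started from zero, reaches expected error $\delta$ in

$$O\Big(\tfrac pq\,V_GB\,\kappa\,\big((A\kappa^{3/2}+\|u^*\|)/\delta\big)^{q/p}\Big)\tag{1.2}$$

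evaluations. Their accelerated analysis does not lower this count. For $V>0$ they obtain order $\delta^{-2-q/p}$, up to factors depending on $\kappa$. Their schedule uses $p$, and they leave open whether a rule that does not know $p$ can do as well.

A natural rule adds basis functions when progress stalls. The next example shows why such a rule needs care.

**Example 1.1.** Take the Haar basis on $[0,1]$ and $x^*=1+aB_i$, with $i$ large. The support of $B_i$ has length about $1/i$. A run at level one that has drawn far fewer than $i$ values of $\theta$ has probably never met this support. It observes linear convergence to the constant $1$, while its true error stays at least $|a|$. Yet if $a=0$, any work at high levels is wasted.

Noise adds a second difficulty. A fixed budget can buy many coefficients at low precision or a few at high precision. Trying every dyadic compromise loses a logarithmic factor.

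### 1.1. Our Contributions

Let $\kappa_\varepsilon$ be the number of basis functions needed for a remainder below $\varepsilon$. Our main result, Theorem 5.2, gives one method that, for every problem and every $\delta\le\|u^*\|$, has error $O(\delta)$ with probability $15/16$ after

$$O\Big(V_G\sqrt\kappa\sum_{j\ge0}\kappa_{2^j\delta}+\frac{V\kappa_\delta}{\mu^2\delta^2}\Big)\tag{1.3}$$

evaluations. The constants are absolute. The method knows nothing about $\delta$ or the remainders, whose decay may be arbitrarily irregular. There are three parts to the argument.

- *An accelerated step with a sharp neighbourhood.* One step reduces the error to the size of the remainder, with no factor of $\kappa$ (Lemma 3.2). With a prescribed schedule, this already improves (1.2) in mean square without using $p$ (Theorem 3.5).
- *A stall rule with a guarantee.* Occasional probes at higher levels find errors like the one in Example 1.1. Both their total cost and the time lost waiting for them are proportional to the budget (Theorem 4.2).
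- *Adaptation to noise without a logarithmic loss.* A two-stage test checks the accuracy of a level $m$ approximation at a noise cost proportional to $\sqrt m$, whereas computing it costs $m$ (Lemma 5.1).

For $\|R_m\|\le Am^{-p}$ and fixed $p$, the leading terms compare as follows. The second row is explained in Section 1.2.

| Method | Evaluations | Must be told |
|---|---|---|
| [1], $V=0$ | $V_G\kappa\,(A\kappa^{3/2}/\delta)^{q/p}$ | $p$ |
| Solve, then fit | $\big(V_G\sqrt\kappa\log\frac1\delta+\frac{V}{\mu^2\delta^2}\big)(A/\delta)^{1/p}$ | $A,p,\delta$ |
| Theorem 5.2 | $\big(V_G\sqrt\kappa+\frac{V}{\mu^2\delta^2}\big)(A/\delta)^{1/p}$ | none of these |

### 1.2. Previous Work

Crépey, Fort, Gobet and Stazhynski [2] prove asymptotic convergence of stochastic approximation in a growing basis. Dong, Grigas and Gupta [3] give finite-time bounds in a fixed basis, for a uniform error measure, and propose a stall rule as a heuristic. The closest result to ours is [1].

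A stronger baseline comes from approximation theory. Optimal sampling [4, 5] recovers a function to within a constant times $\|R_m\|$ from $O(m)$ values. Computing each value by a restarted accelerated method gives the second row of the table, but the level and the accuracy must be supplied. Warm starts and multilevel constructions for parametric problems appear in [6, 7], adaptive least squares in [8], and optimal sampling inside gradient methods in [9]. We know of no earlier bound of the form (1.3) for a method that chooses both its level and its precision.

Several of our tools are borrowed:

- With exact function values, our basic step is that of Wasilkowski and Woźniakowski [10] and Krieg [11]. Krieg's optimal schedule takes the order of decay as an input.
- The inner solver is accelerated stochastic approximation [12, 13].
- The schedule in Theorem 3.5 follows cascadic multigrid [14].
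- We boost confidence with the median of [15, 16].
- Our level update resembles wavelet coarsening [17], and our comparison of successive estimates follows Lepski [18].
- That testing can be cheaper than estimation is familiar in statistics [19].

The new parts are the probing rule and its analysis, the test for inexactly computed minimisers, and the resulting bound.

### 1.3. Outline

Section 2 fixes the model and Section 3 introduces the basic step. Sections 4 and 5 choose the level when the error is above and below the noise level, respectively. Section 5.3 gives the main theorem and a lower bound. Section 6 concludes, and the appendices contain the remaining proofs.

## 2. Preliminaries

We use the setting of [1]. We write $|\cdot|$ for the norm of $\mathbb R^n$ and $\|\cdot\|$ for the norm of $L^2_\pi(\Theta;\mathbb R^n)$.

**Definition 2.1 (UQ problem).** For $\pi$-almost every $\theta$, the function $f(\cdot,\theta)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Its minimiser $x^*(\theta)$ defines an element of $L^2_\pi$. An *evaluation* at a chosen pair $(y,\theta)$ returns $\nabla F(y,\theta,v)$ for a fresh $v$. This vector has mean $\nabla f(y,\theta)$, and

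$$\mathbb E|\nabla F(y,\theta,v)|^2\le V+V_G|\nabla f(y,\theta)|^2.\tag{2.1}$$

Algorithms know $\mu,L,V,V_G$, $\pi$ and the basis. As in [1], cost is the number of evaluations.

We identify a function with its coefficient sequence, so $u(\theta)=\sum_iu_iB_i(\theta)$ and $u^*=x^*$. The space $l^2_m$ consists of the sequences supported on $i<m$. Its orthogonal projection is $P_m$, and $R_m=u^*-P_mu^*$. In particular, $R_0=u^*$.

Following [4], let

$$K_m(\theta)=\sum_{i<m}B_i(\theta)^2,\qquad \pi_m(d\theta)=\frac{K_m(\theta)}m\,\pi(d\theta).$$

We draw parameters from the probability measures $\pi_m$, which requires no evaluations. We do not assume that $K_m$ is bounded, so Hermite and Laguerre bases are allowed.

### 2.1. Condition numbers

The condition number of the solution [1] is $\kappa_\varepsilon=\min\{m\ge0:\|R_m\|<\varepsilon\}$. For $0<\delta\le\|u^*\|$, define

$$H_\delta=\sum_{j\ge0}\kappa_{2^j\delta},\qquad W_\delta=V_G\sqrt\kappa\,H_\delta+\frac{V\kappa_\delta}{\mu^2\delta^2}.$$

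Sums like $H_\delta$ describe the metric entropy of approximation classes [20]. Since $H_\delta$ counts the pairs $(m,j)$ with $\|R_m\|\ge2^j\delta$,

$$1\le\kappa_\delta\le H_\delta\le\kappa_\delta\Big(1+\log_2\frac{\|u^*\|}\delta\Big),\qquad\sum_{m\ge0}\log_2^+\frac{\|R_m\|}\delta\le H_\delta.\tag{2.2}$$

We call $V_G\sqrt\kappa$ evaluations one *unit*, and define the *noise level* $\sigma$ by

$$\sigma^2=\frac{V}{\mu^2V_G\sqrt\kappa}.$$

Thus $W_\delta$ equals $H_\delta+\kappa_\delta\sigma^2/\delta^2$ units. When $V=0$, the tolerance $\tau$ below may be zero, and $V/\tau^2$ and $\sigma^2/\tau^2$ are then read as zero.

## 3. Algorithm Formulation

Fix $\eta\in(0,1/2]$. The routine $\mathrm{Solve}(y^0,\theta,\tau)$ estimates the displacement from $y^0$ to $x^*(\theta)$. Its parameters are

$$\gamma=\frac1{LV_G},\qquad \Gamma_t=\frac{t^2}{4LV_G^2},\qquad a_t=\Gamma_{t+1}-\Gamma_t,$$

$$T=\Big\lceil\frac{4V_G\sqrt\kappa}\eta\Big\rceil,\qquad P=\max\Big\{1,\Big\lceil\frac{8VT}{\mu LV_G^2\eta^2\tau^2}\Big\rceil\Big\}.$$

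Starting from $z^0=y^0$, for $t=0,\dots,T-1$ it sets

$$x^t=\frac{\Gamma_ty^t+a_tz^t}{\Gamma_{t+1}},\qquad y^{t+1}=x^t-\gamma g^t,\qquad z^{t+1}=z^t-a_tg^t,$$

where $g^t$ averages $P$ evaluations at $(x^t,\theta)$. It returns $Y=y^T-y^0$.

**Lemma 3.1.** *Solve costs at most $200\eta^{-4}(1+\sigma^2/\tau^2)$ units. With $e=x^*(\theta)-y^0$,*

$$\mathbb E|Y-e|^2\le\tfrac14\eta^2(|e|^2+\tau^2),\qquad\mathbb E|Y|^2\le2(|e|^2+\tau^2).$$

The proof is a standard potential argument and is given in Appendix A.

**Algorithm 1: $\mathrm{Step}(u,m,\tau)$, for $u\in l^2_m$.**

1. Draw $M=\lceil3/\eta^2\rceil m$ independent points $\theta_a$ from $\pi_m$.
2. Independently compute $Y_a=\mathrm{Solve}(u(\theta_a),\theta_a,\tau)$.
3. Return $u^+\in l^2_m$, where
$$u_i^+=u_i+\frac1M\sum_{a=1}^M\frac{m\,B_i(\theta_a)}{K_m(\theta_a)}\,Y_a,\qquad i<m.$$

For fixed $\eta$, a step costs $O(m(1+\sigma^2/\tau^2))$ units.

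### 3.1. Two Important Properties

We need a contraction estimate for one step, and a way to make it reliable.

**Lemma 3.2.** *Algorithm 1 satisfies*

$$\mathbb E\|u^+-P_mu^*\|^2\le\eta^2\big(\|u-u^*\|^2+\tau^2\big).$$

*Proof.* Put $e=u^*-u$ and $\bar Y(\theta)=\mathbb E[Y\mid\theta]$. Then $u^+-u$ is an average of $M$ independent vectors with mean $P_m\bar Y$, and $P_mu^*-u=P_me$. By Jensen's inequality and Lemma 3.1, the squared bias is at most

$$\|\bar Y-e\|^2\le\tfrac14\eta^2(\|e\|^2+\tau^2).$$

Each vector has squared norm $m^2|Y_a|^2/K_m(\theta_a)$. Its expectation is at most

$$m\int\mathbb E[|Y|^2\mid\theta]\,\pi(d\theta)\le2m(\|e\|^2+\tau^2).$$

The variance of the average is therefore at most $\frac23\eta^2(\|e\|^2+\tau^2)$. Adding the squared bias gives the claim. ∎

The target here is the projection $P_mu^*$. The methods of [1] target the minimiser of (1.1) over $l^2_m$, which can be much worse.

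**Example 3.3.** Let $\theta$ be uniform on two points, at which $f$ is a scalar quadratic with curvature $L$ and $\mu$ respectively. Take $B_0\propto(\sqrt\mu,\sqrt L)$ and $x^*=B_1\propto(\sqrt L,-\sqrt\mu)$. Then $P_1u^*=0$ and $\|R_1\|=1$, but the minimiser over $l_1^2$ is $\frac{\kappa-1}{2\sqrt\kappa}B_0$.

Given $k$ points, consider for each one the smallest closed ball centred there that contains more than $k/2$ of them. A *median* is a point whose ball has the least radius [15, 16].

**Lemma 3.4.** *Suppose $k$ independent points each lie within $r$ of $z$ with probability at least $15/16$. Then their median lies within $3r$ of $z$, except with probability $2^{-k}$. Likewise, a majority vote of $k$ independent tests, each correct with probability at least $15/16$, fails with probability at most $2^{-k}$.*

*Proof.* At least half of the trials fail with probability at most $2^k16^{-k/2}=2^{-k}$. Otherwise, the ball of radius $2r$ about any successful point contains a majority. The median's ball then has radius at most $2r$ and contains a successful point. ∎

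### 3.2. Prescribed levels

**Theorem 3.5.** *Let $u^0=0$ and $u^k=\mathrm{Step}(u^{k-1},m_k,\tau_k)$, with $m_k$ non-decreasing. Then*

$$\mathbb E\|u^k-u^*\|^2\le\eta^2\,\mathbb E\|u^{k-1}-u^*\|^2+\|R_{m_k}\|^2+\eta^2\tau_k^2.\tag{3.1}$$

*Suppose $V=0$, and take $\eta=1/2$, $\tau_k=0$ and $m_k=\lceil N/(N-k+1)^2\rceil$ for $1\le k\le N$. The run costs $O(V_G\sqrt\kappa N)$ evaluations. For every $A,p>0$ such that $\|R_m\|\le Am^{-p}$ for all $m\ge1$,*

$$\mathbb E\|u^N-u^*\|^2\le4^{-N}\|u^*\|^2+A^2N^{-2p}\sum_{t\ge1}4^{1-t}t^{4p}.$$

*Proof.* Lemma 3.2 and orthogonality give (3.1). For the stated schedule, $\sum_km_k\le N+N\sum_tt^{-2}\le3N$. Unroll (3.1) with $t=N-k+1$ and use $m_k\ge N/t^2$. ∎

When $V=0$ and the remainders are at most $\varepsilon$, (3.1) gives a neighbourhood of radius $\varepsilon/\sqrt{1-\eta^2}$. The radii in Theorems 4.3 and 5.4 of [1] are of order $\kappa^{3/2}\varepsilon$ and $\kappa\varepsilon$.

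The second part of Theorem 3.5 improves (1.2) in expectation, without using $p$. However, its constant grows with $p$, and it does not balance truncation against noise. We now let the observations choose the level.

## 4. Choosing the Level Above the Noise

From now on $\eta=2^{-10}$, and the budget parameter $N$ is a power of $16$. The *grid* consists of the levels $1,16,\dots,N$. For a grid level $m$, let $m^-$ be the previous one, with $1^-=0$. If $m=N/16^i$, set

$$b_m=4^i,\qquad k_m=3i+13,\qquad D_m=N/2^i.$$

Note that $mb_m=N/4^i\le D_m$, and that $\sum_mD_m\le2N$.

### 4.1. Fixed Level Analysis

For $u\in l^2_m$, the routine $\mathrm{Block}(u,m)$ first applies $\mathrm{Step}(\cdot,m,\sigma)$ a total of $b_m$ times. From the result it runs $k_m$ independent continuations, each of $k_m$ further steps, and returns their median. Since $k_m^2\le169b_m$, it costs $O(mb_m)$ units.

**Lemma 4.1.** *Except with probability $2^{1-k_m}$, the output $y$ of $\mathrm{Block}(u,m)$ satisfies*

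$$\|y-P_mu^*\|\le\tfrac1{32}\max\{4^{-b_m}\|u-u^*\|,\ \|R_m\|,\ \sigma\}.\tag{4.1}$$

The proof, in Appendix A, iterates Lemma 3.2 and then applies Lemma 3.4.

### 4.2. Linear Convergence Phase

The next algorithm keeps a level $\ell$ and a clock $t$. It inspects each higher level $m$ once every $D_m$ ticks.

**Algorithm 2.** Start with $u=0$, $\ell=1$ and $t=0$. While $t<40N$:

1. *Work.* Set $u\leftarrow\mathrm{Block}(u,\ell)$ and $t'=t+\ell b_\ell$.
2. *Probe.* If $(t,t']$ contains a multiple of $D_m$ for some grid level $m>\ell$, take the largest such $m$ and compute $y=\mathrm{Block}(u,m)$. Replace $\ell$ by the least grid level $\ell'\ge\ell$ such that
$$\|y-P_{\ell'}y\|\le\tfrac18\|y-u\|.\tag{4.2}$$
3. Set $t\leftarrow t'$.

Return $u$.

A probe changes only the level. It gives $\ell'\le m$, because $y\in l^2_m$.

**Theorem 4.2.** *Algorithm 2 always costs $O(N)$ units. If $0<\delta\le\|u^*\|$ and $H_\delta\le N$, then its output satisfies $\|u-u^*\|\le3\max\{\delta,\sigma\}$, except with probability $81/2048$.*

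*Proof.* The final clock is below $41N$. At level $N/16^i$ there are thus at most $40\cdot4^i$ work blocks and $41\cdot2^i$ probes. The work costs $O(N)$ units, and the probes cost $O(\sum_i2^iN4^{-i})=O(N)$ units.

By Lemma 4.1, the probability that some call violates (4.1) is at most

$$\sum_{i\ge0}81\cdot4^i\,2^{-3i-12}=\frac{81}{2048}.$$

Assume that none does. The rest of the proof is deterministic. Write

$$\delta'=\max\{\delta,\sigma\},\qquad r_m=\max\{\|R_m\|,\delta'\},\qquad E(u)=\max\{\|u-u^*\|,\delta'\}.$$

Then $E(u)\ge r_\ell$ for $u\in l^2_\ell$. Also $r_N=\delta'$, because $\kappa_\delta\le N$.

*Step 1: the effect of a probe.* Consider a probe at level $m$, and let $E=E(u)$ and $\zeta=y-P_mu^*$. By (4.1), $\|\zeta\|\le E/32$, and so $\|y-u\|\le\frac{33}{32}E$. Since $R_{\ell'}=R_m+(I-P_{\ell'})(y-\zeta)$, condition (4.2) gives

$$\|R_{\ell'}\|\le\|R_m\|+\tfrac18\cdot\tfrac{33}{32}E+\tfrac1{32}E\le\|R_m\|+\tfrac16E.\tag{4.3}$$

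If the level increases, (4.2) fails at $j=(\ell')^-$. Therefore

$$\|u-u^*\|-\|R_m\|-\tfrac1{32}E\le\|y-u\|<8\|y-P_jy\|\le8\|R_j\|+\tfrac8{32}E.$$

As $j<m$, this implies $E\le9r_j+\frac9{32}E$, and hence $E\le16r_j$. Consequently,

$$E(u)\le16\,r_{\ell^-}\quad\text{whenever the algorithm enters a level }\ell.\tag{4.4}$$

This also holds at the start, where $E(0)=r_0$.

*Step 2: productive blocks.* By (4.1), a work block at level $\ell$ takes $u$ to a point $u'$ with

$$E(u')\le\tfrac{33}{32}\max\{4^{-b_\ell}E(u),\,r_\ell\}.$$

Call the block *productive* if $4^{-b_\ell}E(u)\ge r_\ell$, and *stalled* otherwise. A productive block gives $E(u')\le2^{-b_\ell}E(u)$. Because levels never decrease, induction shows that

$$E\le\tfrac{33}{32}r_\ell\quad\text{at all times after a stalled block at level }\ell.\tag{4.5}$$

In particular, at each level the productive blocks precede the stalled ones.

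Let $h_m=\log_2(r_m/\delta')$. This sequence is non-negative and non-increasing, and $\sum_{m\ge0}h_m\le N$ by (2.2). By (4.4) and $E\ge r_\ell$, productive blocks at level $\ell$ advance the clock by at most $\ell(4+h_{\ell^-}-h_\ell)$.

Summation by parts over the grid, together with $\frac{15}{16}\ell h_\ell\le\sum_{\ell^-<m\le\ell}h_m$, gives

$$\sum_\ell\ell(h_{\ell^-}-h_\ell)\le h_0+15\sum_\ell\ell h_\ell\le16\sum_{m\ge0}h_m\le16N.$$

Since $4\sum_\ell\ell<5N$, productive blocks use less than $21N$ of the clock.

*Step 3: stalled blocks.* Call a stalled block at level $\ell$ *premature* if $r_\ell>2\delta'$. We cover the premature blocks by epochs.

An epoch opens with the first premature block not yet covered. If that block is at level $\ell$, put $\varrho=r_\ell$. The epoch contains all work blocks from then until the level reaches some $\ell'$ with $r_{\ell'}\le\frac34\varrho$, or until the run ends.

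Assign to the epoch the least grid level $m$ with $r_m\le\varrho/2$. It exists because $r_N=\delta'$. Throughout the epoch the current level is below $m$. By (4.3) and (4.5), any probe at level $m$ or higher during the epoch yields

$$\|R_{\ell'}\|\le\tfrac12\varrho+\tfrac16\cdot\tfrac{33}{32}\varrho<\tfrac34\varrho.$$

Since also $\delta'<\varrho/2$, such a probe closes the epoch. One is made as soon as the clock reaches a new multiple of $D_m$, and each block in the epoch advances the clock by at most $D_m$. The epoch therefore lasts at most $2D_m$.

Since $\ell\le m^-$ and $m$ is minimal, $r_{m^-}\le\varrho<2r_{m^-}$. From one epoch to the next, $\varrho$ falls by a factor of at least $4/3$, and $(4/3)^3>2$. At most three epochs are thus assigned the same $m$. All epochs together last at most $6\sum_mD_m\le12N$.

Productive and premature blocks account for less than $33N$, while the final clock is at least $40N$. So some block stalls at a level with $r_\ell\le2\delta'$. By (4.5), the output has error at most $\frac{33}{16}\delta'$. ∎

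## 5. Choosing the Level Below the Noise

For $\varepsilon<\sigma$, a level $m$ step with tolerance $\varepsilon$ costs $O(m\sigma^2/\varepsilon^2)$ units. Using such steps to inspect every possible precision would lose a logarithmic factor. We use a cheaper test.

### 5.1. Testing the error

The error may be concentrated on a set of measure about $1/m$, so the test looks at order $m$ parameters. Most of them need only a coarse solve, because a concentrated error is large where it occurs.

**$\mathrm{Test}(u,m,\varepsilon)$.** Put $M=2^{11}m$ and $w(\theta)=2m/(m+K_m(\theta))$. Draw $\theta_1,\dots,\theta_M$ independently from $\frac12(\pi+\pi_m)$. The density of $\pi$ with respect to this law is $w$.

1. Compute $Y_a=\mathrm{Solve}(u(\theta_a),\theta_a,m^{1/4}\varepsilon)$. Draw $\chi_a\in\{0,1\}$ with mean
$$\lambda_a=\min\Big\{1,\ \frac1{\sqrt m}+\frac{w(\theta_a)|Y_a|^2}{m\varepsilon^2}\Big\}.$$
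2. If $\sum_a\chi_a>352M/\sqrt m$, reject.
3. Otherwise, for each $a$ with $\chi_a=1$, compute a fresh $Y_a'=\mathrm{Solve}(u(\theta_a),\theta_a,\varepsilon)$. Accept if and only if
$$S:=\frac1M\sum_a\frac{\chi_a}{\lambda_a}\,w(\theta_a)|Y_a'|^2\le320\varepsilon^2.$$

**Lemma 5.1.** *The test always costs $O(m+\sqrt m\,\sigma^2/\varepsilon^2)$ units. Suppose $u\in l^2_m$ and $\|R_m\|\le\varepsilon$.*

1. *If $\|u-u^*\|\le2\varepsilon$, the test accepts with probability at least $15/16$.*
2. *If $\|u-u^*\|>64\varepsilon$, it rejects with probability at least $15/16$.*

*Proof.* There are $O(m)$ coarse solves, each costing $O(1+\sigma^2/(\sqrt m\,\varepsilon^2))$ units. There are $O(\sqrt m)$ fine solves, each costing $O(1+\sigma^2/\varepsilon^2)$ units. This gives the cost bound.

For the analysis, imagine that $Y_a'$ is generated for every $a$, independently of $(Y_a,\chi_a)$ given $\theta_a$. Write $e=u^*-u$ and $E=\|e\|$, and drop the index $a$.

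Suppose $E\le2\varepsilon$. Lemma 3.1 gives

$$\mathbb ES\le2(E^2+\varepsilon^2)\le10\varepsilon^2,\qquad\mathbb E\lambda\le\frac1{\sqrt m}+\frac{2(E^2+\sqrt m\,\varepsilon^2)}{m\varepsilon^2}\le\frac{11}{\sqrt m}.$$

By Markov's inequality, each of the two causes of rejection has probability at most $1/32$.

Now suppose $E>64\varepsilon$. We have $e=P_me+R_m$. Let

$$G=\{\theta:\ \varepsilon\le|e(\theta)|\le2|P_me(\theta)|\},\qquad Z=w(\theta)|e(\theta)|^2.$$

Outside $G$, either $|e|<\varepsilon$ or $|e|<2|R_m|$. Hence $\int_G|e|^2\,d\pi\ge E^2-5\varepsilon^2$. On $G$, the Cauchy–Schwarz inequality and $wK_m\le2m$ give

$$Z\le4wK_m\|P_me\|^2\le8mE^2.$$

Call a sample *good* if all three of the following hold:

- $\theta\in G$;
- $|Y'|\ge|e(\theta)|/2$;
- either $|Y|\ge|e(\theta)|/2$ or $|e(\theta)|^2\le\sqrt m\,\varepsilon^2$.

By Lemma 3.1 and Markov's inequality, a solve with tolerance at most $|e(\theta)|$ returns a vector shorter than $|e(\theta)|/2$ with probability at most $2\eta^2$. So each sample with $\theta\in G$ is good with conditional probability at least $1-4\eta^2$.

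For a good sample, $\lambda\ge\min\{1,Z/(4m\varepsilon^2)\}$. If $|Y|\ge|e(\theta)|/2$, this follows from the definition of $\lambda$. Otherwise it follows from $\lambda\ge m^{-1/2}$ and $Z\le2\sqrt m\,\varepsilon^2$, where we used $w\le2$.

The variable $X=\mathbf 1_{\rm good}\,\chi Z/\lambda$ therefore satisfies

$$0\le X\le8mE^2,\qquad\tfrac34E^2\le(1-4\eta^2)(E^2-5\varepsilon^2)\le\mathbb EX\le E^2.$$

Its variance is at most $8mE^4$. By Chebyshev's inequality, the average of its $M$ independent copies is below $E^2/2$ with probability at most $128m/M=1/16$. Since $S$ is at least a quarter of this average, with probability at least $15/16$ we have $S\ge E^2/8>320\varepsilon^2$. ∎

### 5.2. Noise-Dominated Phase

Write $N=4^J$. For $0\le j\le J$, set

$$\varepsilon_j=2^{-j}\sigma,\qquad m_j=4^{-j}N,\qquad s_j=\min\{j,J-j\}.$$

The largest level affordable at precision $\varepsilon_j$ is $m_j$. The algorithm tries cheaper levels first, and stops trying as soon as a candidate passes the test.

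**Algorithm 3.** Let $u^0$ be the output of Algorithm 2. If $V=0$, return $u^0$. Otherwise set $c=0$, and for $j=1,\dots,J$ do the following.

1. For $s=s_j,s_j-1,\dots,0$:
   - Add $2^{-s}$ to $c$. If $c>6$, return $u^{j-1}$.
   - Put $\ell=4^{-s}m_j$. Let $y$ be the median of $s+9$ independent copies of $\mathrm{Step}(P_\ell u^{j-1},\ell,\varepsilon_j)$.
   - Run $2s_j+9$ independent copies of $\mathrm{Test}(y,m_j,\varepsilon_j)$.
   - If a majority accept and $\|y-u^{j-1}\|\le130\varepsilon_j$, set $u^j=y$ and move to the next $j$.
2. If no candidate was accepted, return $u^{j-1}$.

If all scales are completed, return $u^J$.

### 5.3. Convergence to $u^*$ and total cost

**Theorem 5.2 (Main theorem).** *There is an absolute constant $C$ such that Algorithm 3 always uses at most $CV_G\sqrt\kappa N$ evaluations. For every UQ problem, every orthonormal basis, and every $0<\delta\le\|u^*\|$ with*

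$$V_G\sqrt\kappa\,N\ge W_\delta,$$

*its output $\hat u$ satisfies*

$$\Pr\big(\|\hat u-u^*\|\le400\,\delta\big)\ge\tfrac{15}{16}.$$

*Proof.* *Cost.* A candidate with index $s$ costs $O((s+9)\ell4^j)=O(2^{-s}N)$ units. Because of the counter $c$, all candidates together cost $O(N)$ units.

By Lemma 5.1, one test at scale $j$ costs

$$O\big(N4^{-j}+N2^{j-J}\big)=O(N2^{-s_j})$$

units. At most $(s_j+1)(2s_j+9)$ tests are made at that scale. Each value of $s_j$ occurs at most twice, so the tests cost $O(N)$ units in total. Theorem 4.2 covers the computation of $u^0$.

*Accuracy.* The hypothesis gives $H_\delta\le N$. Outside an event of probability $81/2048$, we therefore have $\|u^0-u^*\|\le3\max\{\delta,\sigma\}$. Moreover, the distance check ensures that whenever $u^j$ is defined,

$$\|\hat u-u^j\|\le130\sum_{i>j}\varepsilon_i\le130\,\varepsilon_j.\tag{5.1}$$

If $\delta\ge\sigma$, taking $j=0$ gives error at most $133\delta$.

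Suppose $\delta<\sigma$, and let $j^*\ge0$ be the largest integer with $2^{-j^*}\sigma\ge\delta$. The hypothesis gives

$$1\le\kappa_\delta\le N\delta^2/\sigma^2\le4^{-j^*}N.$$

Thus $j^*\le J$, and $\|R_\ell\|<\delta$ for every $\ell\ge m_{j^*}$.

For $1\le j\le j^*$, put $s_j^*=\min\{j,j^*-j\}\le s_j$. We prove by induction, outside failure events counted below, that scale $j$ accepts a candidate with $s\ge s_j^*$ and that

$$\|u^j-u^*\|\le64\varepsilon_j.$$

This error bound holds for $j=0$.

The counter does not interrupt the induction. As long as only indices $s\ge s_j^*$ are used, it is at most $2\sum_{j=1}^{j^*}2^{-s_j^*}\le6$.

At scale $j\le j^*$ we have $\|R_{m_j}\|\le\varepsilon_j$, so Lemma 5.1 applies to every candidate. By Lemma 3.4, except with probability

$$(s_j+1)2^{-2s_j-9}\le2^{-s_j-9},$$

every vote at this scale accepts errors of at most $2\varepsilon_j$ and rejects errors above $64\varepsilon_j$.

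Suppose the search reaches $s=s_j^*$. Its level satisfies $\ell\ge m_{j^*}$, so $\|R_\ell\|\le\varepsilon_j$. The induction hypothesis gives

$$\|P_\ell u^{j-1}-u^*\|^2\le(128^2+1)\varepsilon_j^2.$$

By Lemma 3.2, each step has mean square distance at most $(129\eta\varepsilon_j)^2$ from $P_\ell u^*$. Markov's inequality and Lemma 3.4 then give

$$\|y-P_\ell u^*\|\le12\cdot129\,\eta\,\varepsilon_j<1.52\,\varepsilon_j,$$

except with probability $2^{-s_j^*-9}$. By orthogonality, $\|y-u^*\|\le2\varepsilon_j$, and hence $\|y-u^{j-1}\|\le130\varepsilon_j$. This candidate is accepted. Any candidate accepted earlier has error at most $64\varepsilon_j$, which completes the induction.

Each failure bound holds conditionally on the preceding history. The total failure probability is at most

$$\frac{81}{2048}+2^{-9}\sum_{j=1}^{j^*}\big(2^{-s_j}+2^{-s_j^*}\big)\le\frac{81}{2048}+\frac6{512}<\frac1{16}.$$

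Finally, (5.1) gives $\|\hat u-u^*\|\le194\,\varepsilon_{j^*}<400\delta$. ∎

The budget need not be fixed in advance. Run the method with $N=1,16,16^2,\dots$, and after $W$ evaluations report the last run whose cumulative cost bound fits within $W$. The conclusion of Theorem 5.2 then holds for every $W$ above an absolute constant times $W_\delta$. This is (1.3). Taking the median of $k$ independent copies gives error $1200\delta$, except with probability $2^{-k}$.

**Corollary 5.3.** *Let $0<\delta\le\min\{A,\|u^*\|\}$. The same procedure reaches error $400\delta$, with probability at least $15/16$, at the following costs.*

1. *If $\|R_m\|\le Am^{-p}$ for $m\ge1$, the cost is*
$$O\Big(\Big[(1+p)V_G\sqrt\kappa+\frac V{\mu^2\delta^2}\Big]\Big(\frac A\delta\Big)^{1/p}+V_G\sqrt\kappa\log\frac{2\|u^*\|}\delta\Big).$$
2. *If $\|R_m\|\le A2^{-am}$ for $m\ge0$, with $0<a\le1$, the cost is*
$$O\Big(\frac{V_G\sqrt\kappa}a\log^2\frac{2A}\delta+\frac V{a\mu^2\delta^2}\log\frac{2A}\delta\Big).$$

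*Proof.* In the first case $\kappa_\varepsilon\le1+(A/\varepsilon)^{1/p}$, and $\kappa_\varepsilon=0$ for $\varepsilon>\|u^*\|$. Sum over $\varepsilon=2^j\delta$, using $(1-2^{-1/p})^{-1}\le1+2p$. In the second case $\kappa_\delta\le a^{-1}\log_2(2A/\delta)$, and (2.2) applies. ∎

We now compare with algorithms that are given the decay of the remainder.

**Proposition 5.4.** *Let $r_0\ge r_1\ge\cdots\to0$, let $0<\delta\le r_0$, and put $m=\#\{i:r_i\ge\delta\}$. Suppose a randomised algorithm, which may know $r$ and $\delta$, uses at most $W$ evaluations. Suppose it has error at most $\delta/2$, with probability at least $3/4$, on every problem in every dimension $n$ with constants $\mu,L,V,V_G$ and $\|R_i\|\le r_i$ for all $i$. Then $W>m/3$.*

*If also $V>0$, and the span of $B_0,\dots,B_{m-1}$ contains orthonormal functions $\psi_1,\dots,\psi_s$ with $\sum_i\psi_i(\theta)^2\le Bs$ for all $\theta$, then*

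$$W>\frac{Vs}{B\mu^2\delta^2}.$$

The proof is a standard Gaussian prior argument and is given in Appendix B. We also check there that the Fourier and Legendre bases allow $s/B\ge c_dm$, where $c_d>0$ depends only on $d$.

The first bound shows that the exponent $1/p$ cannot be improved when $V=0$. When $V>0$, the noise term dominates $W_\delta$ as soon as $\delta^2\log_2(2r_0/\delta)\le\sigma^2$, by (2.2). In that range, for these bases, Theorem 5.2 matches the second bound up to constant factors in cost and accuracy. Knowing the smoothness and the target accuracy then improves the worst-case guarantee only by constants.

## 6. Conclusion

The truncation level and the sampling precision can both be chosen during the computation, with the cost bound (1.3) holding on every problem. This answers the question in [1], while also improving the dependence on the condition number and the basis.

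There are several limitations. The main theorem holds in probability; our mean-square result is Theorem 3.5. The method needs $\mu,L,V,V_G$ and samples from $\pi_m$, and it does not certify the accuracy it has reached. The absolute constants are very large, and we make no claim about practical performance. Finally, the term $\sqrt\kappa H_\delta$ has the known optimal order for a single optimisation problem [15, 21], but we have not proved it necessary for general remainders.

## References

1. C. McMeel and P. Parpas, *Uncertainty quantification for the gradient and accelerated gradient descent methods on strongly convex functions*, arXiv:2111.02836, revised 2026.
2. S. Crépey, G. Fort, E. Gobet and U. Stazhynski, *Uncertainty quantification for stochastic approximation limits using chaos expansion*, SIAM/ASA J. Uncertain. Quantif., 2020.
3. Q. Dong, P. Grigas and V. Gupta, *Beyond discretization: learning the optimal solution path*, AISTATS, 2025.
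4. A. Cohen and G. Migliorati, *Optimal weighted least-squares methods*, arXiv:1608.00512.
5. A. Cohen and M. Dolbeault, *Optimal pointwise sampling for $L^2$ approximation*, arXiv:2105.05545.
6. D. Galindo, P. Jantsch, C. Webster and G. Zhang, *Accelerating stochastic collocation methods for partial differential equations with random input data*, arXiv:1505.00680.
7. A.-L. Haji-Ali, F. Nobile, R. Tempone and S. Wolfers, *Multilevel weighted least squares polynomial approximation*, arXiv:1707.00026.
8. G. Migliorati, *Adaptive approximation by optimal weighted least squares methods*, arXiv:1807.00402.
9. R. Gruhlke, A. Nouy and P. Trunschke, *Optimal sampling for stochastic and natural gradient descent*, arXiv:2402.03113.
10. G. Wasilkowski and H. Woźniakowski, *The power of standard information for multivariate approximation in the randomized setting*, Math. Comp., 2007.
11. D. Krieg, *Optimal Monte Carlo methods for $L^2$-approximation*, arXiv:1705.04567.
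12. G. Lan, *An optimal method for stochastic composite optimization*, Math. Program., 2012.
13. S. Vaswani, F. Bach and M. Schmidt, *Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron*, AISTATS, 2019.
14. F. Bornemann and P. Deuflhard, *The cascadic multigrid method for elliptic problems*, Numer. Math., 1996.
15. A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
16. D. Hsu and S. Sabato, *Loss minimization and parameter estimation with heavy tails*, J. Mach. Learn. Res., 2016.
17. A. Cohen, W. Dahmen and R. DeVore, *Adaptive wavelet methods for elliptic operator equations: convergence rates*, Math. Comp., 2001.
18. O. Lepski, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl., 1990.
19. Yu. Ingster and I. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.
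20. G. G. Lorentz, *Metric entropy and approximation*, Bull. Amer. Math. Soc., 1966.
21. O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874.

## Appendix A. Proofs for Sections 3 and 4

*Proof of Lemma 3.1.* Write $\phi=f(\cdot,\theta)$, $y^*=x^*(\theta)$, $G_t=\nabla\phi(x^t)$ and $c=1/(LV_G^2)$. Condition on the history before $g^t$ is drawn. Then $\mathbb Eg^t=G_t$, and (2.1) gives $\mathbb E|g^t|^2\le V/P+V_G|G_t|^2$.

Smoothness, expansion of the square, and convexity give, respectively,

$$\mathbb E\phi(y^{t+1})\le\phi(x^t)-\frac\gamma2|G_t|^2+\frac{cV}{2P},$$

$$\tfrac12\mathbb E|z^{t+1}-y^*|^2\le\tfrac12|z^t-y^*|^2-a_t\langle G_t,z^t-y^*\rangle+\frac{a_t^2}2\Big(\frac VP+V_G|G_t|^2\Big),$$

$$\Gamma_{t+1}\phi(x^t)\le\Gamma_t\phi(y^t)+a_t\phi(y^*)+a_t\langle G_t,z^t-y^*\rangle.$$

Let $\Phi_t=\Gamma_t(\phi(y^t)-\phi(y^*))+\frac12|z^t-y^*|^2$. Multiply the first inequality by $\Gamma_{t+1}$ and add the other two. Since $a_t^2\le c\Gamma_{t+1}$ and $cV_G=\gamma$, the coefficient of $|G_t|^2$ is non-positive. Hence

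$$\mathbb E\Phi_{t+1}\le\Phi_t+c\Gamma_{t+1}V/P.$$

Now sum over $t$, using $\Phi_0=|e|^2/2$ and $\Phi_T\ge\frac\mu2\Gamma_T|y^T-y^*|^2$. This gives

$$\mathbb E|Y-e|^2\le\frac{4\kappa V_G^2}{T^2}|e|^2+\frac{2VT}{P\mu LV_G^2}\le\frac{\eta^2}4(|e|^2+\tau^2).$$

The bound on $\mathbb E|Y|^2$ follows from the triangle inequality and $(1+\eta/2)^2\le2$. Finally, $T\le5V_G\sqrt\kappa/\eta$, so

$$TP\le\frac{5V_G\sqrt\kappa}\eta+\frac{200V}{\mu^2\eta^4\tau^2}.\qquad∎$$

*Proof of Lemma 4.1.* Let $\Lambda$ be the maximum in (4.1), and write $b=b_m$ and $k=k_m$. Lemma 3.2 shows that $j$ steps from any $z\in l^2_m$ produce a point $z^j$ with

$$\mathbb E\|z^j-P_mu^*\|^2\le\eta^{2j}\|z-P_mu^*\|^2+3\eta^2\Lambda^2.$$

After the first $b$ steps, the right-hand side is at most $((16\eta^2)^b+3\eta^2)\Lambda^2\le\Lambda^2$. Except with probability $2^{-k}$, the squared distance to $P_mu^*$ is therefore at most $2^k\Lambda^2$.

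Condition on such a point. Each continuation has mean square distance at most

$$\big((2\eta^2)^k+3\eta^2\big)\Lambda^2\le4\eta^2\Lambda^2$$

from $P_mu^*$. It lies within $8\eta\Lambda$ of $P_mu^*$ with probability at least $15/16$. By Lemma 3.4, the median lies within $24\eta\Lambda\le\Lambda/32$, except with a further probability $2^{-k}$. ∎

## Appendix B. Proof of Proposition 5.4

We begin with the second bound. Draw $x^*=\sum_{i=1}^sc_i\psi_i$, with independent $c_i\sim N(0,\frac{\delta^2}{2sn}I_n)$, and set

$$F(y,\theta,v)=\tfrac\mu2|y-x^*(\theta)|^2+v^Ty,\qquad v\sim N(0,\tfrac VnI_n).$$

Condition (2.1) holds. As $n\to\infty$, we have $\|x^*\|\le\delta$ with probability tending to one. On that event $\|R_i\|\le r_i$ for all $i$, since $R_i=0$ for $i\ge m$.

Condition on the algorithm's random seed, queries and answers, and write $\psi=(\psi_1,\dots,\psi_s)^T$. The $n$ rows of the matrix $(c_1,\dots,c_s)$ are then independent Gaussian vectors with common covariance $\Sigma/n$, where

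$$\Sigma^{-1}=\frac{2s}{\delta^2}I+\frac{\mu^2}V\sum_t\psi(\theta_t)\psi(\theta_t)^T.$$

Adaptive choices of the queries do not change this formula, because each depends only on earlier observations. If $W\le Vs/(B\mu^2\delta^2)$, then

$$\operatorname{tr}\Sigma\ge\frac{s^2}{\operatorname{tr}\Sigma^{-1}}\ge\frac{\delta^2}3.$$

Let $\Delta$ be the difference between $x^*$ and its conditional mean. By symmetry of $\Delta$, the error of any output is at least $\|\Delta\|$ with conditional probability at least $1/2$. Also, $\|\Delta\|^2$ has mean $\operatorname{tr}\Sigma$ and variance at most $2(\operatorname{tr}\Sigma)^2/n$. The error therefore exceeds $\delta/2$ with probability at least $1/2-o(1)$. For large $n$, this contradicts the assumed guarantee.

For the first bound, take $s=m$, $\psi_i=B_{i-1}$ and $v=0$. Now $\Sigma$ is $\delta^2/(2m)$ times a projection of rank at least $m-W$. If $W\le m/3$, then again $\operatorname{tr}\Sigma\ge\delta^2/3$, and the same argument applies. ∎

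*The Fourier and Legendre bases.* For the real tensor Fourier basis, take $s=m$ and $B=2^d$.

For the tensor Legendre basis on $[-1,1]^d$, ordered by total degree, the first $m$ functions span the same space as the corresponding tensor Chebyshev polynomials $T_\alpha$. These satisfy $|T_\alpha|\le1$ and $\|T_\alpha\|^2\ge3^{-d}$.

The uniform density is at most $2^d$ times the product arcsine density, under which the $T_\alpha$ are orthogonal with norm at most one. Their Gram matrix in $L^2_\pi$ therefore has norm at most $2^d$ and trace at least $3^{-d}m$. It follows that $s\ge m/(2\cdot6^d)$ of its eigenvalues are at least $3^{-d}/2$.

The associated normalised combinations $\psi_1,\dots,\psi_s$ of the $T_\alpha$ are orthonormal, and

$$\sum_i\psi_i^2\le2\cdot3^d\sum_\alpha T_\alpha^2\le2\cdot3^dm\le4\cdot18^d\,s.$$

Thus $B=4\cdot18^d$ suffices.
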